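\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Online Cache and Waiting-Queue Control for Data-Intensive Services with Arbitrary Fetch Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-intensive service processes each {\em live} packet together with a {\em static} object that is fetched over the network. An edge server can save fetches by caching objects, and by letting live packets wait so that one fetch serves several of them. We study the joint control of a cache for $k$ objects and a waiting queue for $b$ packets. Fetches are instantaneous and have fixed but arbitrary object-dependent costs. The request sequence is arbitrary but chosen in advance. This is generalized reordering buffer management with nonuniform costs. We give a randomized online policy that never exceeds either capacity. Its expected cost is $O(\log k+\lambda\min\{k,\lambda\})$ times the offline optimum with the same capacities, where $\lambda=\log\log b$. The ratio depends neither on the costs nor on the number of objects. It is order-optimal when $k$ is constant and when $\log k\ge\lambda^2$, which includes every $b$ polynomial in $k$. To our knowledge, earlier polylogarithmic ratios required equal costs, a single cache slot, or no waiting queue.
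\end{abstract}

\section{Introduction}

Applications such as augmented reality combine user-specific live packets with static objects stored in the network. Cai, Llorca, Tulino and Molisch \cite{cai} modeled this with a paired-packet queuing system, in which a live packet stays in a {\em waiting queue} until its object arrives. They gave a throughput-optimal policy for i.i.d.\ arrivals and a fixed database placement, and treated placement and replacement in \cite{cailong}. In both papers every request receives its own copy of the object.

Static objects can, however, be reused. A cached copy serves future requests, and a fetched copy serves all the requests that wait for it. The static traffic that a server needs therefore depends on how it uses its cache and its waiting queue together. We ask how close to the minimum traffic cost a server can come without knowing the demand. Objects come from different sources over different paths, so their fetch costs may differ by any factor.

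With a cache of size $k$ and a queue of size $b$, this question joins two lines of work. The case $b=0$ is weighted paging, whose randomized competitive ratio is $\Theta(\log k)$ \cite{fiat,bbn}. The case $k=1$ is reordering buffer management \cite{rsw}. Its randomized ratio is $\Theta(\log\log b)$ for equal costs \cite{acer11,ar}, and $O((\log\log (b\gamma))^2)$ when costs differ by a factor of at most $\gamma$ \cite{aimr}.

The combined problem is called generalized reordering buffer management \cite{chan,aegk}. For equal costs, Azar {\em et al.} \cite{aegk} obtained the ratio $O(\sqrt b\log k)$. Englert, R\"acke and Stotz \cite{ers}, the closest earlier work, improved it to $O(\log k\,(\log k+\log\log b))$. For arbitrary costs and general $k$ and $b$, we know of no polylogarithmic ratio. Weighted paging with delay \cite{gkp} was recently shown to have ratio $\Theta(\log k)$ \cite{bdt,nt}. There, waiting is a term of the objective, and the queue has no capacity.

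Unequal costs cause two difficulties. First, a fractional cache controls only the {\em expected} queue length, whereas the capacity must hold for every outcome. Repairing an overflow caused by cheap objects must not move expensive ones. Second, every fetch needs a cache slot, so serving a cheap object may require evicting a far more expensive one.

Our contributions are as follows:
\begin{itemize}
\item We design a randomized policy for {\em joint caching and waiting} (JCW). For arbitrary costs and an oblivious adversary its ratio is $O(\log k+(\log\log b)^2)$, and $O(\log\log b)$ for constant $k$. For $b$ polynomial in $k$ the ratio is the optimal $O(\log k)$, where \cite{ers} gives $O(\log^2k)$ for equal costs.
\item We round a weighted fractional cache at constant-factor cost while bounding the waiting space of the uncached objects for every outcome.
\item We give a rule for freeing a cache slot that removes the need for an extra one.
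\end{itemize}

We build on several known ideas. The fractional eviction rule, its potential function and the basic rounding step are due to Bansal, Buchbinder and Naor \cite{bbn,bbnsimple}. Comparison with a slightly smaller queue comes from \cite{ew,acer12,ar,aimr}. Multiplicative aging of waiting requests comes from \cite{acer12}, and the separate treatment of small and large groups of requests from \cite{ar}.

\section{System Model}

\subsection{Service and Cost Model}

An edge server processes live packets, called {\em requests}. Each request names one static object from a finite catalog. Fetching object $p$ costs $w_p>0$. For example, $w_p$ may be the transmission cost along the cheapest path from a static source of $p$.

\subsection{Cache and Waiting Queue}

The cache has $k\ge1$ slots, each holding one object. The waiting queue holds $b\ge1$ requests. Both start empty.

One request arrives in each {\em step}. It is served at once if its object is cached, and otherwise it waits. The server may then take any sequence of {\em actions} of two kinds:
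(i) {\em evict} a cached object, at no cost;
(ii) {\em fetch} an object $p$ into a free slot, at cost $w_p$, which serves all waiting requests for $p$.
At most $b$ requests may wait at the end of the step. After the last request there is a final step, at the end of which no request may wait.

\section{Policy Space and Competitive Ratio}

\subsection{Policy Space}

An online policy chooses its actions from the requests seen so far and its own random bits. It must respect both capacities for every outcome of these bits. The request sequence does not depend on them. Let $\OPT$ be the least cost of a schedule that knows the whole sequence. A policy is {\em $\rho$-competitive} if its expected cost is at most $\rho\cdot\OPT$ on every sequence. We place no restriction on running time. Logarithms written $\log$ are binary.

\subsection{Competitive Ratio}

\begin{theorem}\label{thm:main}
Let $\lambda=\log\log(b+4)$. For all $k,b\ge1$ and all fetch costs, JCW is $\rho$-competitive with
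\[
\rho=O\big(\log(k+1)+\lambda\min\{k,\lambda\}\big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
See Section \ref{sec:analysis}.
\end{IEEEproof}

Even for equal costs, every randomized online policy has ratio $\Omega(\log k+\log\log b)$. This known bound follows from \cite{fiat,acer11}; see \cite{ers}. Hence Theorem \ref{thm:main} is tight if $k=O(1)$ or $\log k\ge\lambda^2$. In the remaining range it leaves a gap of a factor $O(\min\{k,\lambda\})$.

From now on all costs are powers of $4$, which loses a factor of at most $4$. Put
\[
n=32\lceil\log(2b)\rceil,\qquad \eps=1/n .
\]

\subsection{A Reference Schedule}

A {\em stretch} of a schedule is a maximal run of steps in which only the first step may contain actions. If the cache is full at the ends of these steps, then the last action of the first step is a fetch. We call the fetched object the {\em anchor} of the stretch. It stays cached during the stretch, and the total cost of all anchors is at most the cost of the schedule.

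\begin{lemma}\label{lem:ref}
There is a schedule of cost $C^*\le4\,\OPT$ that has at most $(1-4\eps)b$ waiting requests at the end of every step.
\end{lemma}

\begin{IEEEproof}
Let $\eta=4\eps$, so that $8\eta\le1/\log(2b)\le1$. In an optimal schedule, a {\em batch} is the set of waiting requests served by one fetch. Its cost is the cost of that fetch. Its size in a step is the number of its requests waiting at the end of the step.

Fix $j\ge0$ with $2^j<\eta b$. The steps in which a batch has size in $[2^j,2^{j+1})$ form an interval, to which we assign the cost of the batch. We can select intervals of total cost at most $8\eta\,\OPT$ such that a step lying in $N_j$ intervals lies in at least $\lfloor8\eta N_j\rfloor$ selected ones. Indeed, selecting each interval to the extent $8\eta$ is a fractional solution, and interval matrices are totally unimodular. Do this for every such $j$. {\em Mark} a batch in the first step of each of its selected intervals, and also when its size first becomes at least $\eta b$. The marks have total cost at most $2\,\OPT$.

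The new schedule copies the optimal one. In each stretch, consider the first step, if any, at whose end the optimal schedule has more than $(1-\eta)b$ waiting requests. In this step, make an extra fetch and eviction for each waiting batch that has a mark not yet followed by an extra fetch. If the cache is full, evict the anchor first and fetch it again afterwards. The total cost is at most $4\,\OPT$.

At this point at least $\eta b$ requests that wait in the optimal schedule have been served. This is clear if some batch has size at least $\eta b$. Otherwise their number is at least
\[
\sum\nolimits_j2^j(8\eta N_j-1)\ge4\eta(1-\eta)b-2\eta b\ge\eta b .
\]
The optimal schedule keeps these requests waiting for the rest of the stretch. So the new schedule never has more than $(1-\eta)b$ waiting requests.
\end{IEEEproof}

We call this schedule the {\em reference}. It is used only in the analysis.

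\section{Proposed Algorithm}

JCW has three parts. A deterministic virtual system puts a price on waiting and maintains a fractional cache (Section \ref{sec:virtual}). A randomized relaxed policy rounds it, but may serve an object without using a slot (Sections \ref{sec:round} and \ref{sec:relaxed}). The actual policy performs those services when a slot is free (Section \ref{sec:actual}).

\subsection{Virtual System}\label{sec:virtual}

\subsubsection{Parameters}

Let $\theta=1/48$, $m=2^{15}$, and
\begin{align*}
L&=\lceil\log(kn^3)\rceil, & t&=b/2^L,\\
G&=\lceil\log(nL)\rceil, & \Gamma&=\min\{G,2k\}.
\end{align*}
Then $kt\le\eps b$ and $G\le L$. There are {\em types} $c=0,\dots,L$. The $G$ types with $c>L-G$ are {\em giant}, and the others are {\em ordinary}. For $c\ge1$, let $m_c=m\Gamma$ if $c$ is giant and $m_c=m$ otherwise. The {\em allowance} of type $c\ge1$ is $s_c=2^{c-1}t/m_c$, and $s_0=0$. Finally, let
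\begin{equation}\label{eq:D}
D=L+1+\sum\nolimits_{c=1}^Lm_c=O(L+G\Gamma).
\end{equation}

\subsubsection{Phases}

A request for an object that has no current {\em phase} starts one. Let $a_p$ count the requests in the current phase of $p$, whether served or not. The phase is {\em small} while $a_p<t$, and {\em large} afterwards. Object $p$ has type $c(p)=c\ge1$ if $2^{c-1}t\le a_p<2^ct$. It has type $0$ if its phase is small or if it has no phase.

Within a step, the system may continuously advance a {\em price} $\beta$ for a set of objects. This affects their phases as follows.

A small phase has an integer {\em level}, initially $0$. The {\em age} of one of its requests is $\eps$ times the number of level increments since the request arrived. Let $F_p$ be the sum of these ages. The phase has a meter, initially $0$, that grows by $(F_p+\eps a_p)\,d\beta$. When the meter reaches $\eps w_p$, it is reset and the level increases by one. The phase ends when it reaches level $n$. Thus ages are at most $1$, and $F_p\le a_p$.

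A large phase has a {\em rent}, which is $0$ when the phase becomes large and grows by $a_p\,d\beta$. Its object is {\em visited} whenever
\begin{itemize}
\item a request changes its type or raises $a_p$ to $b$;
\item any other request brings the number of its requests since the last visit to at least $s_{c(p)}$; or
\item the rent reaches a positive multiple of $w_p$.
\end{itemize}
The phase ends with the visit at which $a_p=b$ or the rent is $Dw_p$. The first two rules cause at most $D$ visits per phase, so a phase has at most $2D$ visits. Types change only at visits. Simultaneous events are processed in a fixed order.

\subsubsection{Fractional Cache}

The variable $u_p\in[0,1]$, initially $1$, is the fraction of $p$ that is {\em not} cached. A visit to $p$ halves $u_p$. Then, while $\sum_q(1-u_q)>k$, all $u_q<1$ are raised according to
\begin{equation}\label{eq:raise}
\frac{du_q}{d\alpha}=\frac{u_q+1/k}{w_q},
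\end{equation}
where $\alpha$ is an auxiliary clock.

Write $u(T)=\sum_{p\in T}u_p$. A set $T$ of $k$ objects is {\em tight} if $u(T)<1/4$. Every object outside a tight set has $u_p>3/4$, so at most one set is tight. Each set $T$ of $k$ objects has a counter $q_T$, initially $0$, which increases by one with each request for an object outside $T$.

\subsubsection{Virtual Decisions}

Define
\begin{align*}
A&=\sum_{p\text{ small}}a_p, & F&=\sum_{p\text{ small}}F_p,\\
B&=\sum_{p\text{ large}}a_p, & M&=\sum_{p\text{ large}}u_pa_p .
\end{align*}
When a set $T$ is under discussion, $A'$, $F'$ and $B'$ denote these sums restricted to objects outside $T$. Each step before the final one proceeds as follows.

{\bf 1. Record} the request, and perform the visit it causes, if any.

{\bf 2. Balance:} advance the price for all objects while
\begin{equation}\label{eq:load}
A-F/2+\theta M>(1-2\eps)b .
\end{equation}

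{\bf 3.} If there is a tight set $T$ with $q_T>b$, do the following once.
\begin{itemize}
\item {\bf Open} $T$: apply \eqref{eq:raise} to the objects of $T$ only, until $u(T)=1/4$. Let $\delta$ be the elapsed clock time, the {\em duration} of the opening.
\item {\bf Purge:} advance the price for the objects outside $T$ only, until
\begin{equation}\label{eq:purge}
\int(F'+B'+\eps b)\,d\beta=\delta/4 .
\end{equation}
\item {\bf Reset} $q_T$ to $A'-F'/2+\theta B'+2\eps b$.
\item Balance again.
\end{itemize}

Without new requests, every phase ends after finitely many events and a finite price advance. Hence each step terminates. Since $F\le A$, we have $A\le2b$ at the end of each step, and $A\le3b$ at all times.

We measure the virtual system by three costs:
\begin{itemize}
\item $P$ is the sum of $w_pu_p$ over all visits, with $u_p$ taken just before the halving;
\item $E$ is the total increase of the $u_p$, each weighted by $w_p$;
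\item $I$ is the sum of $\eps w_p$ over all level increments.
\end{itemize}
The total weighted decrease of the $u_p$ is $P/2$.

\subsection{Cache Rounding}\label{sec:round}

The next lemma is the rounding step of \cite{bbn}, in the form that we need.

\begin{lemma}\label{lem:basic}
Let the numbers $y_p\in[0,1]$ start at $0$ and change online. One can maintain a random set $H$ with $\Pr(p\in H)=y_p$ such that, for every $w$, the number of members of cost at least $w$ is the floor or ceiling of $\sum_{p:\,w_p\ge w}y_p$. When $y_p$ changes by $\pm d$, the objects entering or leaving $H$ have expected total cost at most $9dw_p$.
\end{lemma}

\begin{IEEEproof}
Represent $H$ as a step function of a uniform $\omega\in[0,1)$. Let $h_w(\omega)$ count its members of cost at least $w$. Split the change so that the mean of each $h_w$ stays within one interval $[j_w,j_w+1]$ with $j_w$ an integer. Add or remove $p$ on a set of measure $d$. Then repair $h_w$ for $w=w_p,w_p/4,\dots$ in turn.

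Suppose that $h_{4w}$ is already correct. While $\max h_w\ge\min h_w+2$, take $\omega$ with maximal value and $\omega'$ with minimal value. Then $H(\omega)$ has more objects of cost exactly $w$ than $H(\omega')$. Move one that $H(\omega')$ lacks, working on sets of equal measure. This preserves the marginals and $h_{4w}$. It lowers $\int\operatorname{dist}(h_w,\{j_w,j_w+1\})\,d\omega$ by at least the measure moved.

If the earlier modifications changed $h_w$ by at most $d'$ in $L^1$, the repair therefore moves measure at most $d'$. Afterwards the counts for all lower costs have changed by at most $3d'$. The total cost is at most $dw_p\big(1+2\sum_{i\ge0}(3/4)^i\big)=9dw_p$.
\end{IEEEproof}

One application of Lemma \ref{lem:basic} could leave out many objects with large allowances at the same time. One application per type could leave out too few objects, because every type may have mass below one. The following construction avoids both problems.

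\begin{lemma}\label{lem:round}
One can maintain online a random set $K$, updated after every visit and opening, such that:
\begin{enumerate}
\item[(i)] $|K|\le k$, and if $|K|=k$ then $u(K)\le1/16$;
\item[(ii)] $\sum_{p\notin K}s_{c(p)}\le\theta M+\eps b$;
\item[(iii)] $\Pr(p\notin K)\le256\,u_p$ for every $p$;
\item[(iv)] the objects entering $K$ have expected total cost $O(P+E)$.
\end{enumerate}
Properties (i) and (ii) hold for every outcome.
\end{lemma}

\begin{IEEEproof}
Let $\clip(x)=\min\{1,\max\{0,x\}\}$ and
\[
v_p=\clip\big(\min\{64u_p,\,2-64u_p\}\big).
\]
The vector $v$ is supported on $S=\{p:u_p<1/32\}$. The fractional capacity gives $|S|\le k+u(S)$, and hence $|S|\le2k$. So at most $\Gamma$ giant types carry $v$-mass.

Let $V_c(w)$ be the $v$-mass of the objects of type $c$ and cost at least $w$. Let $V_{\rm o}(w)$ and $V_{\rm g}(w)$ be its sums over the ordinary and the giant types. Without the argument $w$, these symbols denote total masses. Apply Lemma \ref{lem:basic} separately to each of the following vectors, whose other coordinates are zero.
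\begin{itemize}
\item For each ordinary type $c$: $y^c_p=v_p$ for $p$ of type $c$.
\item For all $p$ of ordinary type:
\[
y^{\rm o}_p=v_p\,\clip\Big(2-\frac{V_{\rm o}(w_p)}{2L+2}\Big).
\]
\item For all $p$ of giant type:
\[
y^{\rm g}_p=v_p\,\clip\Big(\frac{4\Gamma\,V_{c(p)}(w_p)}{\max\{1,V_{\rm g}(w_p)\}}-1\Big).
\]
\end{itemize}
This gives subsets $H^c$, $H^{\rm o}$ and $H^{\rm g}$ of $S$. Draw $\xi$ uniformly from $[1/128,1/64]$ once, at the start. Let $K$ consist of the objects that have $u_p<\xi$ and lie in none of these sets.

{\em Proof of (i).} We have $K\subseteq S$. Put $h=|S\setminus K|$. If $V_{\rm o}\le2L+2$, then $y^{\rm o}$ has mass $V_{\rm o}$. Otherwise the disjoint sets $H^c$ together have at least $V_{\rm o}-(L+1)\ge V_{\rm o}/2$ members. In both cases $V_{\rm o}\le2h+2$.

Suppose $V_{\rm g}\ge1$. For a giant type $c$, let $w$ be the least cost of an object of this type whose clip factor is below $1$, if there is one. All such objects together have mass at most $V_c(w)<V_{\rm g}/(2\Gamma)$. Hence $y^{\rm g}$ has mass at least $V_{\rm g}/2$, and $V_{\rm g}\le2h+2$. The last bound also holds if $V_{\rm g}<1$.

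An object with $u_p<1/64$ has $u_p=v_p/64$. The other objects of $S$ lie outside $K$, so there are at most $h$ of them. Thus
\[
u(S)\le\frac{V_{\rm o}+V_{\rm g}}{64}+\frac h{32}\le\frac{6h+4}{64}.
\]
Also $|K|\le k+u(S)-h$. If $h\ge1$, this gives $|K|<k$. If $h=0$, then $K=S$, $u(K)\le1/16$ and $|K|\le k$.

{\em Proof of (ii).} An object of type $c\ge1$ satisfies $s_c\le a_p/m_c$ and $v_p\le64u_p$. So the objects with $u_p\ge\xi$ contribute at most $128M/m$. Let $M_c$ be the part of $M$ due to type $c$. Then $V_cs_c\le64M_c/m_c$ for $c\ge1$.

For the ordinary types, $|H^c|\le V_c+1$ and $|H^{\rm o}|\le4L+4$. These sets contribute at most $64M_c/m$ per type, plus $5L+5$ further allowances. Each of those is at most $b/(2^Gm)\le\eps b/(mL)$, so they total at most $\eps b$.

For a giant type $c$, let $w$ be the least cost of an object of this type with $y^{\rm g}_p>0$, if there is one. Then $\max\{1,V_{\rm g}(w)\}<4\Gamma V_c$. The set $H^{\rm g}$ has at most $\lceil V_{\rm g}(w)\rceil\le8\Gamma V_c$ members of cost at least $w$, and these include all its members of type $c$. The type therefore contributes at most $8\Gamma V_cs_c\le512M_c/m$.

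The total is at most $640M/m+\eps b\le\theta M+\eps b$.

{\em Proof of (iii).} We have $\Pr(u_p\ge\xi)\le128u_p$. Moreover, $p$ occurs in at most two vectors, each time with value at most $64u_p$.

{\em Proof of (iv).} Move one coordinate $v_q$ at unit speed. This affects only the clip factors of objects of cost $w\le w_q$. Fix such a cost $w$.

In $y^{\rm o}$, the factor moves at speed at most $1/(2L+2)$, and only while $V_{\rm o}(w)\le4L+4$. This moves the coordinates of cost $w$ at total speed at most $2$.

In $y^{\rm g}$, the factor of type $c$ moves only while the fraction inside the clip lies in $[1,2]$. Its speed is then at most
\[
\frac{2\cdot\mathbf 1_{\{c=c(q)\}}}{V_c(w)}+\frac2{\max\{1,V_{\rm g}(w)\}} .
\]
Multiplying by the mass of type $c$ and cost $w$, and summing over $c$, gives total speed at most $4$.

The costs $w\le w_q$ form a geometric series. So the vectors move at weighted speed $O(w_q)$ in total.

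Now $v_p$ is a $64$-Lipschitz function of $u_p$. We implement a change of type just before the halving of the visit, by lowering $v_p$ to zero and raising it again in the new type. This moves $v_p$ by at most $128u_p$. The weighted movement of $v$ is therefore $O(P+E)$, and Lemma \ref{lem:basic} bounds the changes of all the sets $H$. Finally, a change $d$ in $u_p$ crosses $\xi$ with probability at most $128|d|$.
\end{IEEEproof}

\subsection{Relaxed Decisions}\label{sec:relaxed}

The relaxed policy keeps $K$ as its cache. In addition it may {\em flush} an object $p$, which serves its waiting requests without using a slot. A flush costs $w_p$ if $p\notin K$, and nothing otherwise. There are three flush rules.

{\em Visit flushes.} An object is flushed at the start of each visit.

{\em Level flushes.} Each small phase draws an independent uniform $r\in\{1,\dots,n\}$. Its object is flushed when the level reaches $r$, and when it reaches $n$. The requests that arrived in the phase before the flush at level $r$ become {\em credited}.

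{\em Emergency flushes.} Let $f_p$ be the number of credited requests in the small phase of $p$. The policy maintains
\begin{equation}\label{eq:inv}
\sum_{p\text{ small},\ w_p\ge w}(f_p-F_p)\ge-\eps b\qquad\text{for all }w .
\end{equation}
An arrival that leaves its phase small changes no term. A phase of level $0$ has $f_p=F_p=0$. So \eqref{eq:inv} needs to be checked only after a level increment of some object $q$, or when a phase of $q$ with positive level becomes large.

If the check fails, the policy flushes every object of cost at most $w_q$ that has a small phase. It credits all their requests of positive age. Their terms become nonnegative, and the terms of the more expensive objects have not changed. Hence \eqref{eq:inv} is restored.

\begin{lemma}\label{lem:relaxed}
Under the relaxed policy, at most $b$ requests wait at the end of each step. When $q_T$ is reset, at most $q_T$ requests wait for objects outside $T$. The expected cost is $O(P+E+I)$.
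\end{lemma}

\begin{IEEEproof}
Every phase ends with a flush, so only requests of current phases wait. Credited requests have been served, so by \eqref{eq:inv} at most $A-F+\eps b$ requests wait in small phases. A large phase has at most $s_{c(p)}$ waiting requests, and none if $p\in K$. By Lemma \ref{lem:round}(ii), the total is at most $A-F+\theta M+2\eps b$. This is at most $b$ once \eqref{eq:load} fails.

For the second claim, $A-F\le A'-F'+kt\le A'-F'+\eps b$. The large phases outside $T$ hold at most $B'/m\le\theta B'$ waiting requests. The total is thus at most $A'-F'+\theta B'+2\eps b\le q_T$.

By Lemma \ref{lem:round}, cache updates cost $O(P+E)$ and visit flushes cost at most $256P$ in expectation. Level flushes cost at most $2I$ in expectation.

The times of the checks, the phases and the values $F_p$ are deterministic. Fix a check, and let $f^0_p\le f_p$ count the requests credited by the flush at level $r$. A request is counted with probability equal to its age. So the variables $f^0_p\in[0,a_p]$ are independent with means $F_p$, and $\sum_{p\text{ small}}a_p^2\le3bt$. There are at most $3b$ distinct nonempty sums in \eqref{eq:inv}. By Hoeffding's inequality, the check fails with probability at most
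\[
3b\exp\Big(-\frac{2\eps^2b^2}{3bt}\Big)\le3b\,e^{-2n/3}.
\]
A failure costs at most $3bw_q$, and $9b^2e^{-2n/3}\le\eps$ by the choice of $n$. An object causes at most twice as many checks as level increments. Hence emergency flushes cost at most $2I$ in expectation.
\end{IEEEproof}

\subsection{Actual Decisions}\label{sec:actual}

In each step, {\bf JCW} first simulates the relaxed policy to the end of the step. It adds to a list every object for which that policy pays for a flush. It then reproduces the successive changes of $K$, evicting before fetching. It {\em clears} the list
\begin{itemize}
\item immediately after the opening, if the step has one;
\item otherwise at the end of the step, provided that $|K|<k$.
\end{itemize}
To clear the list, JCW fetches and evicts each listed object that is not cached, and then empties the list. In the final step it empties the cache and serves all waiting requests, with one fetch per object.

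\begin{lemma}\label{lem:actual}
JCW respects both capacities for every outcome. Its expected cost is at most $O(P+E+I)+\OPT$.
\end{lemma}

\begin{IEEEproof}
After $T$ is opened, $u(T)=1/4$ and every object outside $T$ has $u_p>3/4$. By Lemma \ref{lem:round}(i), $|K|<k$ at that moment. So a slot is free whenever the list is cleared.

Suppose that the list is cleared in a step. The list includes all paid flushes of that step, and no request arrives within the step after its start. Hence every request served by the relaxed policy has also been served by JCW. By Lemma \ref{lem:relaxed}, at most $b$ requests wait.

Suppose that the list is not cleared. Then $|K|=k$, so $K$ is tight. Since the step has no opening, $q_K\le b$. All waiting requests are for objects outside $K$. Each of them either was waiting at the end of the last step in which $q_K$ was reset, or has been counted by $q_K$ since then (or since the start, if there was no reset). The list was cleared in the step of the reset. So Lemma \ref{lem:relaxed} shows that at most $q_K\le b$ requests wait.

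Each fetch before the final step corresponds to a distinct fetch or paid flush of the relaxed policy. The final step costs at most $\OPT$, because every schedule fetches each requested object at least once.
\end{IEEEproof}

\subsection{Performance Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:virtual}
$P+E+I=O(D)\,C^*$.
\end{lemma}

\begin{IEEEproof}
In each step, let the reference act before the virtual system, and let $K^*$ be its resulting cache. Give each action on $p$ the weight $w_p$. The actions of the reference have total weight at most $2C^*$. The distinct requested objects have total cost at most $C^*$. We write $O^*$ for any quantity that is $O(D)\,C^*$, and $\int_{\rm bal}$ for an integral over all balancing.

{\em 1) Stale requests.} Call a request of a current phase {\em stale} if the reference has acted on its object in the step of its arrival or later. If a request is not stale and its object is outside $K^*$, then it waits in the reference. Let $Z$ be the number of stale requests for the objects whose price is being advanced. We claim that, over all balancing and purging,
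\begin{equation}\label{eq:stale}
\int Z\,d\beta=O^*.
\end{equation}

For an action on $p$, let $Q$ be the set of requests of the current phase of $p$ that have arrived up to and including that step. Every stale request lies in such a set. Suppose that $Q$ is nonempty, the phase is still small, and its level has since increased $i$ times. Then its meter grows at rate at least $\eps(i+1)|Q|$. The next increment occurs within a price advance of $w_p/((i+1)|Q|)$. So $Q$ contributes at most $w_p(1+\ln n)$ to the integral while the phase is small. While the phase is large, $Q$ contributes at most the rent, which is at most $Dw_p$. Summing over the actions proves \eqref{eq:stale}.

{\em 2) Balancing.} Let $N$ be the sum of $a_p$ over the large phases with $p\notin K^*$. The small phases of objects in $K^*$ hold at most $kt\le\eps b$ requests. By Lemma \ref{lem:ref}, during balancing
\[
A-\eps b+N-Z\le(1-4\eps)b .
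\]
Together with \eqref{eq:load}, this gives $N+F/2+\eps b\le Z+\theta M$.

Between consecutive visits to $p$, the value $u_p$ does not decrease and the rent grows by at most $w_p$. So $\int u_pa_p\,d\beta$, taken while the phase is large, is at most the term of $P$ for the later visit. After the last visit it is at most $w_p$. Thus $\int_{\rm bal}M\,d\beta\le P+C^*$, and
\begin{equation}\label{eq:bal}
\int_{\rm bal}(N+F/2+\eps b)\,d\beta\le\theta P+O^*.
\end{equation}

{\em 3) Openings.} Let $\delta_{=}$ be the total duration of the openings with $T=K^*$, and $\delta_{\ne}$ that of the others. We claim that
\begin{equation}\label{eq:open}
\delta_{=}=O^*.
\end{equation}

Fix a stretch of the reference with a full cache $K^*=T$, and consider the openings of $T$ in it. Let $p$ be the anchor. During an opening, $u_p+1/k$ grows by the factor $e^{\delta/w_p}$, so $\delta\le w_p\ln(k+1)$. The last openings of all stretches therefore have total duration at most $C^*\ln(k+1)$.

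Now take an opening that is not the last one. Let $q$ be the value to which $q_T$ is reset, and let $W$ be the number of requests waiting in the reference in that step. Before $T$ is opened again, more than $b-q$ requests arrive for objects outside $T$. The reference takes no action in those steps, so all these requests wait. Hence $W+b-q<(1-4\eps)b$, that is, $W<q-4\eps b$.

The quantity $A'-F'/2+\theta B'$ does not increase during the purge, and it ends at $q-2\eps b$. So throughout the purge
\[
A'+B'-Z\le W<A'-F'/2+\theta B'-2\eps b .
\]
It follows that $Z\ge(F'+B'+\eps b)/2$. By \eqref{eq:purge}, this purge contributes at least $\delta/8$ to \eqref{eq:stale}. This proves \eqref{eq:open}.

{\em 4) Visits outside the reference cache.} Let $X$ be the sum of $w_p$ over all visits with $p\notin K^*$. Different phases of one object occupy disjoint ranges of steps. So the phases during which the reference acts on their object have total cost at most $2C^*$. The phases that never end have total cost at most $C^*$. Together they contribute at most $6DC^*$ to $X$.

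In any other phase that contributes to $X$, the object is outside $K^*$ throughout, and all requests of the phase wait in the reference. Then $a_p<b$, so the phase ends with rent $Dw_p$. It has at most $2D$ visits, so it contributes at most twice its rent. That rent is counted either in $\int_{\rm bal}N\,d\beta$ or in \eqref{eq:purge}. By \eqref{eq:bal} and \eqref{eq:open},
\begin{equation}\label{eq:X}
X\le2\theta P+\delta_{\ne}/2+O^*.
\end{equation}

{\em 5) Potential.} Let
\[
\Phi=\sum_{p\notin K^*}w_p\ln\frac{1+1/k}{u_p+1/k}\ \ge0 .
\]
Initially $\Phi=0$. It increases only in two ways. An eviction of $p$ by the reference adds at most $w_p\ln(k+1)$. A halving of $u_p$ with $p\notin K^*$ adds at most $w_p$. So the total decrease $\Delta$ of $\Phi$ caused by \eqref{eq:raise} satisfies
\begin{equation}\label{eq:Delta}
\Delta\le X+O^*.
\end{equation}

Consider \eqref{eq:raise} after a visit, at a moment when $j\ge k+1$ objects have $u_q<1$. Their values sum to at most $j-k$. So $E$ grows at rate at most $j-k+j/k\le3(j-k)$. At least $j-k$ of them lie outside $K^*$, so $\Phi$ falls at rate at least $j-k$.

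During an opening, $E$ grows at rate $u(T)+1\le3$. If $T\ne K^*$, then $\Phi$ falls at rate at least $1$. Therefore
\[
\delta_{\ne}\le\Delta,\qquad E\le3\Delta+3\delta_{=} .
\]

{\em 6) Combination.} From \eqref{eq:X}, \eqref{eq:Delta} and $\delta_{\ne}\le\Delta$ we get $\Delta\le4\theta P+O^*$. The difference $P/2-E$ is the final value of $\sum_pw_p(1-u_p)$, which is at most $C^*$. Hence
\[
P\le2E+2C^*\le6\Delta+O^*\le24\theta P+O^*=P/2+O^*.
\]
All these quantities are finite, so $P=O^*$. Then $\Delta$, $E$ and $\delta_{\ne}$ are $O^*$ as well. Finally, $I$ is at most the total growth of all meters. Since $A\le3b$,
\[
I\le\int_{\rm bal}(F+3\eps b)\,d\beta+\tfrac34(\delta_{=}+\delta_{\ne})=O^*
\]
by \eqref{eq:purge} and \eqref{eq:bal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:ref}, \ref{lem:actual} and \ref{lem:virtual}, JCW is $O(D)$-competitive. We have $L=O(\log(k+1)+\lambda)$ and $G=O(\lambda+\log\log(k+4))$. If $k\ge b$, then $G\Gamma\le G^2=O(\log(k+1))$. If $k<b$, then $G=O(\lambda)$ and $G\Gamma=O(\lambda\min\{k,\lambda\})$. Now apply \eqref{eq:D}.
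\end{IEEEproof}

\section{Extensions to General Service Models}

\subsection{Networks with Fixed Processing Locations}

Consider the network of \cite{cai} with fixed positive link prices and a given processing location for each request. Each node has its own cache and waiting queue, and it fetches from the permanent static sources. Its cost for object $p$ is the amount of data transferred times the price of the cheapest path from such a source. Requests for objects stored permanently at the node are served for free. The total cost of static traffic is then a sum of separate instances of our problem. Running JCW at every node achieves the ratio of Theorem \ref{thm:main} for this total, with $k$ and $b$ the largest capacities.

\subsection{Live Packets of Different Sizes}

Suppose that live packets have positive integer sizes, and that $b$ bounds the total waiting size. Replace each packet by that many consecutive unit requests. A policy for the unit requests yields one for the packets at the same cost: it performs all the corresponding actions when the packet arrives.

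The replacement does not increase $\OPT$. If an optimal schedule serves a packet in its arrival step, it can pause its actions while the object is cached, until all the units have arrived. Otherwise it can take all its actions at the first unit. So Theorem \ref{thm:main} holds in this model too.

\section{Conclusions}

We gave an online policy that controls a cache and a bounded waiting queue jointly, under arbitrary fixed fetch costs and with no extra capacity. Against an oblivious adversary its ratio is $O(\log k+(\log\log b)^2)$. The sharper bound of Theorem \ref{thm:main} is order-optimal for constant $k$ and for $\log k\ge(\log\log b)^2$.

We have not determined whether $O(\log k+\log\log b)$ is attainable for arbitrary costs over the whole range. The only loss in our proof is the factor $\Gamma$ in the allowances of the giant types. Objects that occupy different amounts of cache, and the online choice of processing locations, are not covered.

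\begin{thebibliography}{99}

\bibitem{cai} Y.~Cai, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Dynamic control of data-intensive services over edge computing networks,'' arXiv:2205.14735, 2022.

\bibitem{cailong} Y.~Cai, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Joint compute-caching-communication control for online data-intensive service delivery,'' arXiv:2205.01944, 2022.

\bibitem{fiat} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young, ``Competitive paging algorithms,'' {\em J. Algorithms}, vol.~12, no.~4, 1991.

\bibitem{bbn} N.~Bansal, N.~Buchbinder, and J.~Naor, ``A primal-dual randomized algorithm for weighted paging,'' {\em J. ACM}, vol.~59, no.~4, 2012.

\bibitem{rsw} H.~R\"acke, C.~Sohler, and M.~Westermann, ``Online scheduling for sorting buffers,'' in {\em Proc. ESA}, 2002.

\bibitem{acer11} A.~Adamaszek, A.~Czumaj, M.~Englert, and H.~R\"acke, ``Almost tight bounds for reordering buffer management,'' in {\em Proc. STOC}, 2011.

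\bibitem{ar} N.~Avigdor-Elgrabli and Y.~Rabani, ``An optimal randomized online algorithm for reordering buffer management,'' in {\em Proc. FOCS}, 2013.

\bibitem{aimr} N.~Avigdor-Elgrabli, S.~Im, B.~Moseley, and Y.~Rabani, ``On the randomized competitive ratio of reordering buffer management with non-uniform costs,'' in {\em Proc. ICALP}, 2015.

\bibitem{chan} H.-L. Chan, N.~Megow, R.~Sitters, and R.~van Stee, ``A note on sorting buffers offline,'' {\em Theor. Comput. Sci.}, vol.~423, 2012.

\bibitem{aegk} Y.~Azar, M.~Englert, I.~Gamzu, and E.~Kidron, ``Generalized reordering buffer management,'' in {\em Proc. STACS}, 2014, pp.~87--98.

\bibitem{ers} M.~Englert, H.~R\"acke, and R.~Stotz, ``Polylogarithmic guarantees for generalized reordering buffer management,'' in {\em Proc. FOCS}, 2019.

\bibitem{gkp} A.~Gupta, A.~Kumar, and D.~Panigrahi, ``Caching with time windows and delays,'' arXiv:2006.09665, 2020.

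\bibitem{bdt} J.~Born, Y.~Disser, and L.~Thelen, ``Tight weighted paging with delay via mirror descent,'' arXiv:2610.24655, 2026.

\bibitem{nt} J.~Naor and T.~Tsachor, ``Tight bounds for paging with delay and joint replenishment with varying opening costs,'' arXiv:2610.30430, 2026.

\bibitem{bbnsimple} N.~Bansal, N.~Buchbinder, and J.~Naor, ``A simple analysis for randomized online weighted paging,'' manuscript.

\bibitem{ew} M.~Englert and M.~Westermann, ``Reordering buffer management for non-uniform cost models,'' in {\em Proc. ICALP}, 2005.

\bibitem{acer12} A.~Adamaszek, A.~Czumaj, M.~Englert, and H.~R\"acke, ``Optimal online buffer scheduling for block devices,'' in {\em Proc. STOC}, 2012.

\end{thebibliography}

\end{document}
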